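# Slow Convergence and Hard Predictions in Weighted Iterative Plurality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative Plurality voting with weighted voters who start from the truthful state and play direct best replies. Without weights this process is known to converge within $mn$ steps, for $m$ candidates and $n$ strategic voters. With weights it is known that it may cycle.

We show that with weights it can carry out any polynomial-space computation. In particular, (a) for every $n\ge 9$ and $K\ge1$ there is a game with $n$ strategic voters, some fixed votes and $O(n^2K)$ candidates that converges, but only after at least $(K+1)^{n-8}$ steps, in whatever order the voters are scheduled; and (b) deciding whether the process converges, or whether a given candidate wins in the end, is PSPACE-complete, even without fixed votes. For constant $n$ the first bound is $\Omega(m^{n-8})$, while the game has only $m^n$ states. Both results use polynomially bounded weights and hold under any tie-breaking rule.

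## 1 Introduction

In iterative voting, voters observe the current tally and revise their votes one at a time, until nobody wishes to move. Meir, Polukarov, Rosenschein and Jennings [2010; 2016] introduced this model and later related it to the theory of acyclic games. They singled out *direct* replies, in which a voter moves to the candidate who thereby becomes the winner.

For unweighted Plurality with lexicographic tie-breaking, they proved that every path of direct replies ends within $m^2n^2$ steps. From the truthful state, $mn$ direct best replies suffice. Two weighted voters converge within $2m$ steps, but three weighted voters can cycle, even from the truth [Meir et al., 2016, Section 4.1].

A cycle leaves room for weaker guarantees. A well-chosen order of voters might reach an equilibrium quickly whenever it can reach one at all. Games that converge in every order might do so quickly. Failing that, an efficient algorithm might still predict the result. We show that for direct best replies from the truthful state, the first two statements are false, and so is the third unless P = PSPACE.

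### 1.1 Related work

Direct best replies from the truthful state are a standard model of iterative Plurality. They underlie, for example, the welfare analyses of Brânzei et al. [2013] and Kavner and Xia [2021]. For unweighted voters, Reyhani and Wilson [2012] bound the number of direct best replies from any initial state by $O(mn)$.

The closest hardness result is due to Rabinovich et al. [2015]: it is NP-complete to decide whether a given profile is an equilibrium that iterative Plurality can reach. Paths in that setting are short, and the difficulty lies in choosing one. Our games have a single, very long path. We know of no earlier superpolynomial lower bound for this process.

**Computation by best replies.** The general plan of simulating a machine by best-reply dynamics comes from work on sink equilibria [Fabrikant and Papadimitriou, 2008; Mirrokni and Skopalik, 2009]. In the graphical and congestion games studied there, each player can be made to react to a few chosen others. Plurality offers no such wiring, since every payoff depends only on one common winner.

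**PSPACE-hardness in voting.** PSPACE-completeness is known for sequential Plurality with abstention, far-sighted voters and restricted ballots [Elkind, 2026], and for winner determination under Stable Voting [Dickey et al., 2026]. In our setting the voters are myopic, and both the winner and each reply are easy to compute.

### 1.2 Contribution and structure

Section 2 fixes the model. Section 3 shows how to program a Plurality game so that at most one voter can improve at any time. Section 4 programs a counter and derives the lower bound (Theorem 4). Section 5 programs the evaluation of quantified Boolean formulas and derives PSPACE-completeness (Theorem 5). Section 6 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Weighted Plurality games

There are $m$ candidates and $n$ strategic voters. Each voter has a positive integer weight and a strict preference order over the candidates. Each candidate $c$ has a nonnegative integer *initial score* $\hat s(c)$, which represents fixed votes.

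A *state* assigns one candidate to each voter. The score of $c$ is $\hat s(c)$ plus the weight of its voters. The highest score wins, and ties are broken lexicographically. In the *truthful state* everyone votes for her top candidate.

### 2.2 Iterative games

A candidate is *attainable* for a voter if she has a vote that makes it win, given the other votes. In that case, voting for the candidate itself also makes it win. A voter has a *better reply* if she prefers some attainable candidate to the current winner. Her *direct best reply* is then to vote for her favorite attainable candidate. A state in which nobody has a better reply is a Nash equilibrium.

A *play* is a maximal path of direct best replies from the truthful state. It *converges* if it is finite, in which case it ends in an equilibrium. Different plays arise from different *agent schedulers*, that is, from different choices among the voters who have a better reply.

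We call a game *forced* if, at every state of every play, at most one voter has a better reply. A forced game has exactly one play, so all agent schedulers behave alike.

## 3 Programming Plurality Games

We proceed in two stages. We first define a machine that a Plurality game can imitate step by step. We then compile a more convenient kind of program into this machine.

### 3.1 Ladder machines

A *ladder machine* has $k$ *tokens* with positive integer weights $v_1>\dots>v_k$, and $r$ *bins* with positive integer *bases* $\beta_1,\dots,\beta_r$. Each token lies in a bin or outside. The *height* of a bin is its base plus the weight of its tokens. One bin is *current*. Initially all tokens are outside and bin 1 is current.

The machine has a table of *entries* $e=(j,S)$, where $j$ is a bin and $S$ is a set of tokens. The height of $e$ is $h_e=\beta_j+\sum_{i\in S}v_i$. Each entry carries one instruction, which is executed when bin $j$ is current and holds exactly $S$:

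- **pull**: the heaviest token not in $S$ moves to bin $j$, from wherever it is.
- **next**: the first bin after $j$ that is at least as high as bin $j$ becomes current.
- **restart**: the same as pull, after which bin 1 becomes current.
- **halt**: the run ends.

In pull and restart entries, $S$ must omit some token. We further require the following.

- **(M1)** Distinct entries of the same bin have distinct heights.
- **(M2)** Exactly one entry carries restart. It belongs to bin $r$ and is higher than all other entries.
- **(M3)** The run never gets stuck: the current bin and its contents always form an entry, and next always finds a bin.

**Lemma 1.** *Given a ladder machine with $k$ tokens, $r$ bins and $t$ entries, one can construct in polynomial time a forced game with $k+2$ strategic voters and $r+t+2$ candidates, such that:*

1. *The play converges if and only if the machine halts, and it makes at least one step per executed instruction.*
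2. *Each entry $e$ has its own candidate $g_e$, which is the final winner if the machine halts at $e$.*
3. *In every state of the game the winner leads by at least 3.*

*All weights and initial scores are polynomial in $k$, $r$ and the largest number in the machine.*

The tokens become voters and the bins become candidates. A heavy voter lifts the current bin into contention. A still heavier voter beats that bin by the smallest possible margin. The candidate she uses identifies the contents of the bin, and the other voters' preferences for this candidate determine who moves next.

*Proof.* Multiply all token weights by $r$ and replace $\beta_j$ by $r\beta_j+j$. A later bin is at least as high as an earlier one after this change if and only if it was before. Thus the run and (M1)–(M3) are preserved. Different bins now never have equal heights, and all entries have distinct heights. Throughout the run,

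$$\text{every bin before the current bin is lower than the current bin.}\tag{1}$$

Indeed, this is vacuous at bin 1, a pull raises only the current bin, and next skips only lower bins.

**Scores.** Let $L=1+\max_j\beta_j+\sum_i v_i$, which exceeds every height. The voters are the tokens, with their weights, a voter $P$ of weight $L$, and a voter $R$ of weight $3L$.

There is a candidate $c_j$ for every bin, a *marker* $g_e$ of height $h_e$ for every entry, a marker $g_0$ of height $0$, and a candidate $o$ that stands for "outside". We write $g_*$ for the marker of the restart entry. The initial scores are

$$\hat s(c_j)=2L+\beta_j,\qquad \hat s(g_e)=h_e+\tfrac12,\qquad \hat s(g_0)=\hat s(o)=\tfrac12 .$$

In any state, the candidate of $R$ has score above $3L$. A bin of height $h$ that is supported by $P$ but not by $R$ has score $3L+h<4L$. Every other candidate has score below $3L$.

The score of $R$'s candidate exceeds $5L$ if it is a bin, and is not an integer otherwise. So the winner always leads by at least $\frac12$. Multiplying all weights and initial scores by 6 makes them integers and gives item 3. We keep the unscaled numbers below.

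We will repeatedly use two consequences. Suppose that $R$ votes for a marker $g$ and no token votes for a marker.

- If $P$ does not vote for a bin, then $g$ wins and no token can change this.
- If $P$ votes for $c_j$, then $c_j$ wins when bin $j$ is higher than $g$, and $g$ wins otherwise. No token can attain a third candidate.

**Preferences.** Orders within the sets below are arbitrary. Voter $R$ ranks the markers first, from lowest to highest, then $c_r$, and then the rest.

Let $M_j$ be the set of markers of the pull and halt entries of bin $j$. Voter $P$ ranks

$$o\succ g_*\succ c_1\succ M_1\succ c_2\succ M_2\succ\dots\succ c_r\succ M_r\succ\text{all remaining markers}.$$

For token $i$, let $Y^i_j$ be the set of markers of those pull or restart entries $(j,S)$ for which $i\in S$ or $i$ is the token to be pulled. Let $X^i_j$ contain the other markers of bin $j$. Token $i$ ranks

$$o\succ X^i_r\succ c_r\succ Y^i_r\succ X^i_{r-1}\succ c_{r-1}\succ Y^i_{r-1}\succ\dots\succ X^i_1\succ c_1\succ Y^i_1\succ g_0 .$$

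**The play.** In all states considered below, each token votes for the bin in which it lies, or for $o$ if it is outside. Call such a state

- *idle* if $R$ votes for $g_0$, and $P$ votes for $o$ or $g_*$;
- *open at $j$* if $R$ votes for a marker, $P$ votes for $c_j$, candidate $c_j$ wins, and neither $P$ nor any token has a better reply.

The truthful state is idle. In an idle state only $P$ has a better reply. Every bin is attainable for her, so she moves to $c_1$. All tokens prefer $c_1$ to $g_0$, so the new state is open at 1.

Now consider a state that is open at the current bin $j$, and let $e=(j,S)$ be the current entry. The markers attainable for $R$ are those of height at least $h_e$. So the only possible step is for $R$ to move to $g_e$, which then leads $c_j$ by $\frac12$.

At this point $R$ has no better reply. A token can make $c_j$ win exactly when it is not in $S$. Apart from $g_e$, voter $P$ can attain exactly the bins that are higher than bin $j$, and by (1) these come after $j$. We divide into cases according to the instruction of $e$.

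*Case 1: halt.* Every token prefers $g_e$ to $c_j$, and $P$ prefers $g_e$ to all later bins. The state is an equilibrium with winner $g_e$.

*Case 2: next.* Every token prefers $g_e$ to $c_j$, whereas $P$ prefers all bins to $g_e$. So only $P$ can move, and she moves to the first bin $j'>j$ that is higher than bin $j$. All tokens prefer $c_{j'}$ to $g_e$, so the new state is open at $j'$.

*Case 3: pull or restart.* Voter $P$ prefers $g_e$ to all later bins. Among the tokens outside $S$, only the heaviest, say $i$, prefers $c_j$ to $g_e$. So the only possible step is for $i$ to move to $c_j$, which then leads by $v_i-\frac12$.

No token has a better reply after this step. Those in $S\cup\{i\}$ prefer $c_j$ to $g_e$. The others do not vote for $c_j$ and weigh at most $v_i-1$, so they cannot close the gap. By (1), voter $P$ can attain nothing besides $c_j$, $g_e$ and later bins.

- If the instruction is pull, then $c_j$ is her favorite among these, so the state is open at $j$.
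- If it is restart, then by (M2) we have $j=r$ and no marker is attainable for $R$. Hence $R$ has no better reply. Voter $P$ has one, and moves to $g_*$. Then only $R$ has a better reply, and she moves to $g_0$. This state is idle, and the following one is open at 1.

In each case the steps are forced and carry out the instruction. The lemma follows by induction along the run. ∎

The three steps that implement restart follow the last three steps of the weighted cycle of Meir et al. [2016, Section 4.1].

**Remark 3.1.** By item 3, tie-breaking is never invoked. Item 3 also lets us dispense with fixed votes. Replace each unit of $\hat s(c)$ by a strategic voter of weight 1 who ranks $c$ first. Such a voter changes any score difference by at most 2, so she never has a better reply during the play.

### 3.2 Networks

A *network* has *chips* $1,\dots,\kappa$, where $\kappa\ge1$, and *nodes* $1,\dots,s$ of three kinds.

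- A *store* $u$ can hold chips and has a *depth* $\delta(u)\in\{0,\dots,\kappa\}$. For each $\ell\in\{1,\dots,\delta(u)\}$ it may have one arc labeled $\ell$, leading to a later node.
- A *probe* $u$ immediately precedes a store $u+1$. It may have an *else-arc*, leading to a node after $u+1$.
- A *terminal* has no arcs.

All stores are initially empty. The run consists of *passes*, each of which starts at node 1 and proceeds as follows.

- At a store holding $\ell\ge1$ chips, the pass follows the arc labeled $\ell$.
- At an empty store $u$, the store *grabs* chips $1,\dots,\delta(u)$ from wherever they are, and the pass ends.
- At a probe $u$, the pass goes to $u+1$ if that store is nonempty, and follows the else-arc otherwise.
- At a terminal, the run halts.

We only consider networks whose run never calls for a missing arc. Every grab takes an initial segment of the chips. Hence a store $u$ with $\ell$ chips holds exactly the chips $\delta(u)-\ell+1,\dots,\delta(u)$.

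An arc from $u$ to $v$ has *length* $v-u$. The *size* $\sigma$ of the network is $s\kappa$ plus the total length of its arcs.

**Lemma 2.** *Given a network of size $\sigma$ with $\kappa$ chips, one can construct, in time polynomial in $\sigma$, a ladder machine with $\kappa+2$ tokens, $O(\sigma)$ bins and entries, and numbers bounded by $O(\sigma^2)$. The machine executes at least one instruction per pass. It has one halt entry per terminal, and it halts at that entry if and only if the network halts at that terminal.*

*Proof.* Put $G=(\kappa+1)^2$ and $U=(s+1)G$. The tokens are two *carriers* $A$ and $B$, of weights $2U$ and $U$, followed by the chips. Chip $i$ weighs $\kappa+2-i$, so every nonempty set of chips has weight in $[2,G)$. A height $h$ has *cell* $\lfloor h/U\rfloor$ and *offset* $h\bmod U$.

**Relays and tracks.** A *short relay* is a bin with the instructions pull on $\emptyset$ and next on $\{A\}$. A *long relay* has pull on $\emptyset$ and on $\{A\}$, and next on $\{A,B\}$. When entered empty, these bins execute next exactly two and three cells above their base, respectively.

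Let $h$ be a height in cell $6u$, and let $v>u$. The *track from $h$ to $v$* consists of $2(v-u)+1$ relays whose bases have the same offset as $h$. They lie in the cells

$$6u,\quad 6u+2,\qquad\text{and}\qquad 6u+4,\ 6u+7,\ \dots,\ 6v-2 .$$

The first two relays and the last are short, and the others are long. Thus each relay executes next exactly at the base of the following one, and the last does so in cell $6v$.

**The bins.** We create the following bins and number them by increasing base.

1. Each terminal or store $u$ gets a bin with base $b_u=6uU+uG$. A terminal has halt on $\emptyset$. A store has pull on every proper initial segment of the list $A,B,1,\dots,\delta(u)$, and next on the whole list.
2. For an arc labeled $\ell$ from store $u$ to $v$, the bin of $u$ also has next on the set of chips $\{\delta(u)-\ell+1,\dots,\delta(u)\}$. We add a track from the height of this entry to $v$.
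3. Each probe $u$ gets a track from $b_{u+1}-6U+1$ to $u+1$. If it has an else-arc to $v$, it also gets a track from $b_{u+1}+1$ to $v$.
4. We add long relays of offset 0 in cells $10,13,\dots,6s+1$, and a *collector* of offset 0 in cell $6s+4$. The collector has pull on $\emptyset$ and restart on $\{A\}$.

The bases are distinct. Indeed, the four items use, respectively, the offsets $uG$, pairwise different offsets in $[uG+2,(u+1)G)$, the offsets $(u+1)G+1$, and the offset 0. The two tracks of a probe occupy different cells.

Note also that no base lies in a cell congruent to 3 modulo 6. Property (M1) is immediate from the weights. Property (M2) holds because the restart entry lies in cell $6s+6$, and all other entries lie in cells up to $6s+4$. The size bounds follow by counting.

**The run.** The *entrance* of node $u$ is the first bin with base in cell $6u$. For a store or terminal this is its own bin, and for a probe it is the first relay of its first track. Its offset is at least $uG$. Bin 1 is the entrance of node 1.

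We show by induction that the machine follows the passes of the network, and that each pass starts with both carriers outside or in the collector. During such a pass, no bin after the current one holds a carrier, except possibly the collector. So later relays are empty, and the height of each later store is in the cell of its base.

It follows that next, executed at height $h$, selects the bin of least base at least $h$, with one exception. If a later store has base below $h$ and height at least $h$, then that store is selected. This can happen only when $h$ lies in the cell of that store.

In particular, once the run enters a track, it follows the track to its end. The track of a labeled arc or an else-arc into $v$ has offset below $vG$, so it leads to the entrance of $v$. It remains to check each kind of node.

- A terminal halts.
- A nonempty store executes next exactly at the base of the first relay of the correct track.
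- The first track of a probe $u$ ends by executing next at height $b_{u+1}+1$. If store $u+1$ is nonempty, then its height is at least $b_{u+1}+2$ and it is selected. Otherwise the run enters the track of the else-arc.
- An empty store $u$ pulls both carriers and chips $1,\dots,\delta(u)$, and then executes next in cell $6u+3$. That cell contains no base, so the bin of offset 0 in cell $6u+4$ is selected. The relays of offset 0 lead to the collector, which is now empty. It takes both carriers and restarts.

This is the behavior of the network. In particular, (M3) holds. ∎

Lemmas 1 and 2 together give the tool that we use in the rest of the paper.

**Proposition 3.** *A network of size $\sigma$ with $\kappa$ chips can be converted, in time polynomial in $\sigma$, into a forced game with $\kappa+4$ strategic voters, $O(\sigma)$ candidates, and weights and initial scores polynomial in $\sigma$. The play makes at least one step per pass, and converges if and only if the network halts. The final winner identifies the terminal that was reached.*

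## 4 Rate of Convergence

A shortest convergent play never repeats a state, so it has fewer than $m^n$ steps. We show that for constant $n$, the exponent in this trivial bound cannot be lowered by more than 8.

**Theorem 4.** *For all integers $n\ge9$ and $K\ge1$ there is a forced weighted Plurality game with $n$ strategic voters and $O(n^2K)$ candidates, in which direct best replies from the truthful state converge, but only after at least $(K+1)^{n-8}$ steps. Its weights and initial scores are polynomial in $nK$.*

*Proof.* Let $d=n-8$. We build a network with $d+4$ chips that counts through all $d$-digit numbers in base $K+1$. Its nodes are, in order:

- a store $S$ of depth 4;
- stores $T_1,\dots,T_d$ of depth 3, where $T_q$ is preceded by a probe $T_q^?$;
- stores $D_{q,y}$ of depth $q+4$, for $1\le q\le d$ and $1\le y\le K$ in lexicographic order, where $D_{q,y}$ is preceded by a probe $D_{q,y}^?$;
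- a store $Z$ of depth 1, a store $F$ of depth 2, and a terminal.

The arcs are as follows.

| From | Label | To |
|---|---|---|
| $S$ | 4 | $T_1$ |
| $S$ | 1 | $T_1^?$ |
| $T_q^?$, for $q<d$ | else | $T_{q+1}^?$ |
| $T_q$ | 3 | $D_{q,1}^?$ |
| $T_q$ | 2 | $D_{q,1}$ |
| $T_q$ | 1 | $T_{q+1}$, or the terminal if $q=d$ |
| $D_{q,y}^?$ | else | $D_{q,y+1}^?$, or $Z$ if $y=K$ |
| $D_{q,y}$ | 1 | $D_{q,y+1}$, or $F$ if $y=K$ |

There are $O(nK)$ nodes and arcs, and all but $O(n)$ arcs have length at most 2. So the size is $O(n^2K)$.

Define digit $y_q$ to be $y$ if chip $q+4$ lies in $D_{q,y}$, and to be 0 if it lies in none of these $K$ stores. Then $D_{q,y}$ is nonempty exactly when $y_q=y$.

A *round* begins whenever $S$, $Z$, $F$ and all $T_q$ are empty, as they are initially. In its first pass $S$ grabs, and in its second pass $T_1$ grabs. We say that the round is at *stage $q$* when $S$ holds only chip 4, $T_q$ holds chips 1, 2 and 3, and $y_1=\dots=y_{q-1}=K$. Thus each round reaches stage 1.

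At stage $q$, the stores $Z$, $F$ and $T_{q'}$ for $q'\neq q$ are empty. If $y_q\geq1$, then $D_{q,y_q}$ holds exactly one chip, since chips $1,\dots,q+3$ lie elsewhere. The next pass goes from $S$ through the probes to $T_q$, and from there to the probes of digit $q$. There are three cases.

*Case 1: $y_q=0$.* The pass reaches $Z$, which grabs chip 1. In the following pass $T_q$ holds two chips, so $D_{q,1}$ is reached and grabs.

*Case 2: $0<y_q<K$.* The pass reaches $D_{q,y_q}$ and then $D_{q,y_q+1}$, which grabs.

*Case 3: $y_q=K$.* The pass reaches $F$, which grabs chips 1 and 2. In the following pass $T_q$ holds one chip. If $q<d$, then $T_{q+1}$ grabs and the round is at stage $q+1$. If $q=d$, the run halts.

In Cases 1 and 2, the last grab takes chips $1,\dots,q+4$. It increases $y_q$ by one, sets $y_1,\dots,y_{q-1}$ to zero, leaves the other digits unchanged, and begins a new round.

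Every round therefore adds one to the counter, until all digits equal $K$ and the run halts. There are $(K+1)^d$ rounds. Proposition 3 gives the required game, with $d+8=n$ strategic voters. ∎

Taking $K=1$ gives $2^{n-8}$ steps with $O(n^2)$ candidates. Fixing $n$ and letting $K$ grow gives $\Omega(m^{n-8})$ steps. This holds for all large $m$, since we can add copies of $o$ that everyone ranks last.

## 5 Complexity of Convergence

A long play might still have an easily predicted end, as it does in the counter above. The next theorem shows that in general it does not, unless P = PSPACE.

**Theorem 5.** *For weighted Plurality games under direct best replies from the truthful state, each of the following problems is PSPACE-complete:*

1. *Does some play converge?*
2. *Does every play converge?*
3. *Does some play end with a given candidate as the winner?*

*Hardness holds for forced games with no fixed votes and with weights given in unary. For the third problem it holds even when the play is guaranteed to converge.*

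*Proof.* States have polynomial size, and direct best replies can be computed in polynomial time. For problems 1 and 3, guess a play one step at a time. For the complement of problem 2, guess a path of $m^n$ steps, which must repeat a state. All three problems are thus in PSPACE by Savitch's theorem.

For hardness we reduce from the PSPACE-complete problem of deciding whether a formula
$$\Phi=Q_1x_1\cdots Q_Nx_N\,\varphi(x)$$
is true, where $Q_j\in\{\forall,\exists\}$ and $\varphi$ is in conjunctive normal form [Stockmeyer and Meyer, 1973].

**Evaluating the formula.** We use the usual depth-first evaluation. Start with $x=0^N$ and repeat the following.

- If $\varphi(x)$ is true, let $j$ be the largest index with $x_j=0$ and $Q_j=\forall$. If $\varphi(x)$ is false, let $j$ be the largest index with $x_j=0$ and $Q_j=\exists$.
- If there is no such index, output $\varphi(x)$. Otherwise *raise* $j$, that is, replace $x$ by $(x_1,\dots,x_{j-1},1,0,\dots,0)$.

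The procedure ends, since $x$ increases lexicographically. To see that it is correct, call a prefix of an assignment true if substituting it into $\Phi$ gives a true formula. We maintain the following invariant: whenever $x_i=1$, the prefix $(x_1,\dots,x_{i-1},0)$ is true if $Q_i=\forall$, and false if $Q_i=\exists$.

Suppose that $\varphi(x)$ is true, the other case being symmetric, and put $j=0$ if no index is found. For every $i>j$ we have $Q_i=\exists$ or $x_i=1$. So if the prefix of length $i$ is true, then so is the prefix of length $i-1$. Hence the prefix of length $j$ is true. This preserves the invariant when $j>0$, and shows that $\Phi$ is true when $j=0$.

One iteration is computed by a branching program $\Pi$ of polynomial size. This is an acyclic graph in which each inner node queries one variable and has a 0-exit and a 1-exit. The program evaluates the clauses in turn and then scans for $j$. Its sinks are *true*, *false*, and *raise $j$* for $1\le j\le N$.

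**The network.** Let $\Pi$ have $p$ inner nodes. We use *bits* $1,\dots,p+N$. Each inner node owns one of the first $p$ bits, which we call a *copy* of the variable that it queries. Variable $x_j$ owns bit $p+N+1-j$.

Bit $t$ has a *test store* of depth $2t$ and a *set store* of depth $2t-1$. At a test store, the arc labeled 1 is the 1-exit, and the arcs with all other labels form the 0-exit.

The network begins with one block for each of $x_1,\dots,x_N$, in this order. The block of $x_j$ starts with its test store, whose 0-exit leads directly to the next block. Its 1-exit leads there through a chain consisting of the set stores of all copies of $x_j$. In this chain, all arcs of a store lead to the following node.

The last block leads to the source of $\Pi$, which is laid out in topological order. Each inner node of $\Pi$ is replaced by the test store of its copy. The sink *raise $j$* is replaced by the set store of $x_j$, which has no arcs. The sinks *true* and *false* are terminals.

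**Effects of a grab.** Each bit always has one of four statuses, initially 0.

| Status | Test store | Set store |
|---|---|---|
| 0 | empty | empty |
| 1 | empty | nonempty |
| 2 | at least two chips | empty |
| 3 | exactly one chip | nonempty |

Indeed, a grab by the test store of bit $t$ changes its status from 0 or 1 to 2. A grab by its set store changes the status from 0 to 1, or from 2 to 3. Either grab resets all bits below $t$ to status 0, and leaves the statuses of the bits above $t$ unchanged.

Thus every grab increases the vector of statuses lexicographically, with the highest bit most significant. In particular, there are finitely many grabs.

**Correctness.** Read $x_j$ as 1 if its bit has status 3, and as 0 otherwise. We prove two invariants by induction on the passes.

- **I.** No variable bit has status 1, and the variables with status 0 form a suffix of $x_1,\dots,x_N$.
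- **II.** A copy of $x_j$ has odd status only if $x_j=1$.

Both hold initially, when $x=0^N$. A pass can end in three ways.

*Case 1: a store of a copy grabs.* The variable bits are unaffected. Invariant II is preserved, since the set store of a copy of $x_j$ can be reached only through the 1-exit of $x_j$.

*Case 2: the test store of $x_j$ grabs.* Then $x_j$ was the first variable with status 0. It gets status 2, the later variables keep status 0, and all copies are reset. Both invariants are preserved, and $x$ is unchanged.

*Case 3: the pass reaches a sink of $\Pi$.* Then all stores on the way were nonempty. So every variable has status 2 or 3, and every copy of a variable with value 1 has odd status. Together with II, this shows that each copy queried in the pass has status 3 if its variable is 1, and status 2 otherwise. The pass therefore reaches the same sink as $\Pi$ does on $x$.

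If this sink is *raise $j$*, then $x_j=0$, so the set store of $x_j$ is empty and grabs. This gives $x_j$ status 3, and resets the later variables and all copies. Both invariants are preserved, and $x$ changes exactly as in the procedure.

Hence the run never needs a missing arc. Since there are finitely many grabs, it halts, and it does so at *true* if and only if $\Phi$ is true. Proposition 3 now gives the hardness of problem 3, for forced games whose play converges.

For problems 1 and 2, replace the terminal *false* by a store of depth 0. This store is always empty and grabs nothing, so a pass that reaches it is repeated forever. The unique play of the resulting game converges if and only if $\Phi$ is true.

All weights and initial scores are polynomial in the size of $\Phi$. They can therefore be written in unary, and Remark 3.1 removes the fixed votes in polynomial time. ∎

## 6 Conclusions and Future Work

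Allowing weights does more to iterative Plurality than introduce cycles. Under direct best replies from the truth, even a game that converges for every agent scheduler may take exponentially long to do so, and its winner is PSPACE-hard to predict. Table 1 compares these results with the earlier bounds.

| Strategic voters | Steps until convergence | Deciding convergence |
|---|---|---|
| Unweighted | at most $mn$ [Meir et al., 2016] | always converges |
| Weighted, $n=2$ | at most $2m$ [Meir et al., 2016] | always converges |
| Weighted, constant $n\ge9$ | can be $\Omega(m^{n-8})$ (Thm. 4) | in P, by searching the $m^n$ states |
| Weighted, unbounded $n$ | can be at least $2^{n-8}$ with $m=O(n^2)$ (Thm. 4) | PSPACE-complete (Thm. 5) |

*Table 1: Direct best replies from the truthful state, with fixed votes allowed. The upper bounds assume lexicographic tie-breaking. The lower bounds hold for every agent scheduler and every tie-breaking rule.*

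We suggest three directions for further work.

1. **Other replies.** Our simulation needs replies to be both best and direct. It gives no lower bound on the shortest path of arbitrary better replies, and it does not address the conjecture of Meir et al. [2016, Section 5.2] on weak acyclicity under arbitrary direct replies. Can exponentially many steps be necessary when the scheduler may also choose the replies?
2. **Few weight levels.** The weights we use are polynomially bounded, but the tokens all weigh differently. We do not know whether a constant number of distinct weights permits superpolynomial convergence time.
3. **The exact exponent.** For constant $n$, the worst-case length of a shortest convergent play lies between $\Omega(m^{n-8})$ and $m^n$. It would be interesting to close this gap, starting with three voters.
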